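# Throttled Message Passing: Node Privacy Without Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are hard to train with node-level differential privacy because one person, by changing their links, can change the representation of everyone else. The usual remedy is to bound degrees, which makes the noise grow with the maximum degree, sometimes exponentially in the depth. We replace the maximum degree by PageRank. We construct, in polynomial time, a reweighting of any directed graph under which every nonexpansive mean-aggregation network is stable to the rewiring of a node. The resulting algorithm, Throttled Message Passing, is private on all graphs. For releasing a $p$-dimensional network average, or for convex training, its error is governed by the PageRank mass of the roughly $\sqrt p/\varepsilon$ most central nodes. We prove a lower bound of the same form on every graph, even if the graph is public. For a fixed damping factor, the two bounds agree to within a factor $O(1+\log\log n/\sqrt p)$.

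## 1. Introduction

Many methods for learning on graphs repeatedly average representations over neighbors. Examples include label propagation, networks with mean aggregation, and personalized PageRank propagation (Gasteiger et al., 2019). When nodes are people, the natural privacy requirement is node-level differential privacy, which hides a person's record together with all of their edges. It is difficult to meet, since a node that links to everyone takes part in every average.

Most existing guarantees are based on degrees. Epasto et al. (2022) and Wei et al. (2024) privatize personalized PageRank by capping or thresholding its flows, but they protect single edges, and the accuracy guarantee of the former needs large degrees. At the node level, Daigavane et al. (2021) restrict degrees to $\delta$ and obtain sensitivity of order $\delta^T$ for arbitrary networks of depth $T$. Sajadmanesh et al. (2023) perturb each aggregation on a bounded-degree graph. Xiang et al. (2024) and Zhang et al. (2024) sample or sparsify neighborhoods and assess accuracy experimentally.

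There are also general tools, namely projections and Lipschitz extensions (Kasiviswanathan et al., 2013; Blocki et al., 2013; see Aden-Ali et al., 2026, for recent work on projections). Raskhodnikova and Smith (2016) efficiently extend the degree list, and show that vector-valued statistics cannot always be extended without loss. The black-box methods of Borgs et al. (2018) and Linder et al. (2025) need no degree bound, but they are not polynomial-time in general. To our knowledge, it has remained open what node privacy costs for deep propagation on a given graph, and whether one efficient algorithm can attain that cost on all graphs.

We answer both questions using an idea from policy optimization. Achiam (2016) showed that the effect of changing a policy is controlled by the change averaged over the discounted state distribution, where earlier bounds used its maximum. For the random walk on a graph, that distribution is PageRank, so a node should matter only in proportion to its PageRank. This does not yet give privacy, because a node can acquire large PageRank by rewiring. We therefore construct a walk in which no node can do so, and prove that the construction is itself stable in the averaged sense. This yields Throttled Message Passing (TMP). A lower bound then shows that, for a fixed damping factor, protecting the edges and the records costs essentially no more than protecting the records alone.

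## 2. Preliminaries

A dataset $(G,z)$ consists of a directed graph on $V=\{1,\dots,n\}$, with $n\ge2$, and a record $z_u$ for each node. Self-loops are allowed, and undirected graphs are the symmetric case. Two datasets are *neighbors* if they differ only in the record of one node and in edges entering or leaving that node.

For $0<\varepsilon\le1$, we call an algorithm *$\varepsilon$-private* if it satisfies $(\varepsilon^2/2)$-zero-concentrated differential privacy. That is, on neighbors, the Rényi divergence of each order $a>1$ between its output distributions is at most $a\varepsilon^2/2$. We use four facts from Bun and Steinke (2016):

- Pure $\varepsilon$-differential privacy implies $\varepsilon$-privacy.
- Adding $\mathcal N(0,(\Delta/\varepsilon)^2I)$ to a function of Euclidean sensitivity $\Delta$ is $\varepsilon$-private.
- Under adaptive composition, the values of $\varepsilon^2$ add.
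- On datasets joined by $j$ neighbor steps, the KL divergence between outputs is at most $j^2\varepsilon^2/2$.

A *kernel* is a nonnegative matrix $K$ whose columns $K_u=K(\cdot|u)$ sum to at most one. Let $N(u)$ be the set of out-neighbors of $u$. The kernel of the graph is
$$P(v|u)=\frac{\mathbb 1\{v\in N(u)\}}{\max\{1,|N(u)|\}}.$$
Fix a damping factor $\gamma\in[1/2,1)$ and put
$$H=\frac1{1-\gamma},\qquad L=\ln(nH),\qquad \kappa=\min\{H,L\}.$$
All three are at least one. The *load* of a kernel is
$$x^K=(I-\gamma K)^{-1}\mathbf 1=\sum_{j\ge0}\gamma^jK^j\mathbf 1,$$
and the PageRank vector is $d=x^P/(nH)$. Each entry of $d$ is at least $1/(nH)$.

We write $d_{(m)}$ for the sum of the $\min\{\lceil m\rceil,n\}$ largest entries of $d$, and use the same notation for other nonnegative vectors. Note that $d_{(am)}\le\lceil a\rceil d_{(m)}$. Scalar functions, including $(\cdot)_+$, the minimum $\wedge$ and the maximum $\vee$, act entrywise.

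A *network* of depth $T$, run with kernel $K$, computes
$$h_u^0=\sigma_0(z_u),\qquad h_u^t=\sigma_t\Big(z_u,\sum_vK(v|u)h_v^{t-1}\Big),\qquad q(K,z)=\frac1n\sum_uh_u^T.$$
Each $\sigma_t$ is public and takes values in the unit ball of a normed space, the last of which is Euclidean $\mathbb R^p$. Let $\sigma_t$ be $\lambda_t$-Lipschitz in its second argument. The network is *admissible* if
$$\lambda_T\lambda_{T-1}\cdots\lambda_{T-j+1}\le3\gamma^j\qquad(1\le j\le T).$$
This includes PageRank propagation with random-walk normalization, $\sigma_t(z,a)=(1-\gamma)f(z)+\gamma a$, at any depth. It also includes every network with 1-Lipschitz layers, on taking $H=T+1$. Our goal is to release $q(P,z)$, which may be a loss or a gradient.

We compare kernels by the load-weighted divergence
$$D(K,K')=\sum_u\min\{x_u^K,x_u^{K'}\}\,\|K_u-K'_u\|_1.$$

**Lemma 1.** *For any admissible network and any kernels $K,K'$,*
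$$n\|q(K,z)-q(K',z')\|\le3D(K,K')+6\sum_{r:\,z_r\ne z'_r}x_r^K.\tag{1}$$

*Proof.* Let $e_u^t$ be the distance between the two values of $h_u^t$. Let $b_u=\|K_u-K'_u\|_1$, let $\iota$ indicate the changed records, and let $\underline K=K\wedge K'$. Splitting each kernel into $\underline K$ and a remainder gives
$$e^0\le2\iota,\qquad e^t\le\lambda_t(\underline K^\top e^{t-1}+b)+2\iota.$$
Unrolling this and using admissibility,
$$\mathbf 1^\top e^T\le3\sum_{j\ge0}\gamma^j(\underline K^j\mathbf 1)^\top(b+2\iota)=3\langle x^{\underline K},b+2\iota\rangle.$$
Finally, $x^{\underline K}\le x^K\wedge x^{K'}$. ∎

This is the argument of Achiam (2016, Lemma 3), applied to a nonlinear recursion and with the smaller of the two loads as the weight. For PageRank itself, a related bound is due to Ng et al. (2001).

## 3. Main Results

By Lemma 1, it suffices to find a kernel that is close to $P$ and moves little in $D$ when a node is rewired. To see the difficulty, suppose that one node of a sparse graph becomes a neighbor of everyone. Discarding its messages is not enough, because it has also diluted every other edge. Deleting the nodes of high PageRank is not enough either, because the new hub can push many other nodes across the threshold.

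We use two controls. A moderately overloaded node discards some of the flow offered to it. A heavily overloaded node discards all of it and also lowers its own weight, which returns flow to its competitors.

Fix a cap $\tau\ge1$. For offered flow $y\ge0$, define the weight, accepted flow, acceptance rate and overflow by
$$\phi(y)=\min\{1,(3\tau/y)^L\},\qquad\psi(y)=\min\{y,\tfrac12(3\tau-y)_+\},$$
$$\rho(y)=\psi(y)/y,\qquad\mathrm{ov}(y)=(y-\tau)_+,$$
with $\phi(0)=\rho(0)=1$. Both $\phi$ and $\rho$ are nonincreasing and equal one on $[0,\tau]$. Also, $\rho(y)>0$ implies $\phi(y)=1$. For $y\le y'$, writing $\Omega=\mathrm{ov}(y')-\mathrm{ov}(y)$, we have
$$|\psi(y')-\psi(y)|\le(y'-y)-\Omega/2,\tag{2}$$
$$\max\{y,\tau\}\,(\rho(y)-\rho(y'))\le3\Omega/2,\tag{3}$$
$$y\,(1-\phi(y')/\phi(y))\le L\Omega.\tag{4}$$
The first two follow by integration, since $|\psi'(t)|\le1/2$ and $|\rho'(t)|\le3\tau/(2t^2)$ for $t>\tau$. For (4), put $Y=y\vee3\tau$ and $Y'=y'\vee3\tau$. The left side is at most $Y'(1-(Y/Y')^L)\le L(Y'-Y)\le L\Omega$.

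For weights $w\in[0,1]^n$, define the kernel
$$Q_w(v|u)=c_uw_v\mathbb 1\{v\in N(u)\},\qquad c_u=\frac1{\max\{1,\sum_{v\in N(u)}w_v\}}.$$
Thus $Q_{\mathbf 1}=P$. The mass that column $u$ gives to a set $S$ is $a/\max\{1,a+b\}$, where $a$ and $b$ are the weights of $N(u)$ inside and outside $S$. This is nondecreasing in $a$ and nonincreasing in $b$. Consequently, if $w'\le w$ on $S$ and $w'\ge w$ off $S$, then for all $x,x'\ge0$,
$$\sum_{v\in S}(Q_{w'}x'-Q_wx)_v\le\|(x'-x)_+\|_1.\tag{5}$$

We first study a single step of propagation.

**Lemma 2.** *For every $x\ge0$, the equation $y=Q_{\phi(y)}x$ has a unique solution $F(x)\ge0$. Let $F^r$ be the same map with the weight of node $r$ fixed at zero; equivalently, $F^r$ is $F$ for the graph without the edges into $r$. Then:*

*(a) $\|(F(x')-F(x))_+\|_1\le\|(x'-x)_+\|_1$. In particular, $F$ is monotone and nonexpansive in $\ell_1$.*

*(b) $F^r(x)_v\ge F(x)_v$ for all $v\ne r$, and these increases sum to at most $F(x)_r$.*

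*Proof.* Let $\eta=1/(1+L\|x\|_1)$ and consider the map
$$y\mapsto(1-\eta)y+\eta Q_{\phi(y)}x\tag{6}$$
on the nonnegative orthant. Raising $y_v$ by $t$ lowers the weight of $v$ by at most $Lt$. The other coordinates of the image do not decrease. Since $Q_w(v|u)$ is 1-Lipschitz in $w_v$, coordinate $v$ changes by at least $(1-\eta)t-\eta L\|x\|_1t=0$. By (5) with $S=V$, the sum of the coordinates rises by at most $(1-\eta)t$. Changing one coordinate at a time, we see that (6) is a $(1-\eta)$-contraction in $\ell_1$. It therefore has a unique fixed point.

For (a), apply (5) with $S=\{v:F(x')_v>F(x)_v\}$.

For (b), let $y=F(x)$, $\bar y=F^r(x)$ and $S=\{v\ne r:y_v>\bar y_v\}$. The weights used for $y$ are at most those used for $\bar y$ on $S$. They are at least as large elsewhere, including at $r$. So (5) gives $\sum_S(y_v-\bar y_v)\le0$, and $S$ is empty. Every weight used for $\bar y$ is then at most its counterpart, and (5) with $S=V$ gives $\|\bar y\|_1\le\|y\|_1$. Since $\bar y_r=0$, the claim follows. ∎

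*Remark.* Splitting flow in proportion to adjustable weights is the proportional allocation rule of Agrawal et al. (2018), and (5) is a gross-substitutes property. The link between monotonicity, conservation of mass and $\ell_1$-nonexpansiveness is classical (Crandall and Tartar, 1980). Raskhodnikova and Smith (2016) used capacitated flows to stabilize a vector of node totals. Here we need the flow on each edge to be stable, through arbitrarily many steps.

By Lemma 2 and (2), the map $x\mapsto\mathbf 1+\gamma\psi(F(x))$ is a $\gamma$-contraction of $\{x\ge0:\|x\|_1\le nH\}$. Hence that set contains a unique $x$ which, together with $y=F(x)$, satisfies
$$y=Q_{\phi(y)}x,\qquad x=\mathbf 1+\gamma\psi(y).\tag{7}$$
We define the *throttled kernel* and the *congestion* of $G$ by
$$K_\tau(v|u)=\rho(y_v)\,Q_{\phi(y)}(v|u),\qquad s_\tau=\frac1\tau\sum_v\mathrm{ov}(y_v).$$
Since $K_\tau x=\psi(y)$, the vector $x$ is the load of $K_\tau$. On every graph,
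$$x_v\le2\tau,\qquad y_v\le9\tau.\tag{8}$$
The first bound holds because $\psi\le\tau$. For the second, if $y_v>3e\tau$ then $y_v\le\phi(y_v)\|x\|_1<e^{-L}nH=1$, which is a contradiction.

The next lemma is the central step.

**Lemma 3.** *Let $G^\circ$ be obtained from $G$ by removing all edges entering or leaving $r$. Then*
$$|s_\tau(G)-s_\tau(G^\circ)|\le30,\qquad D(K_\tau(G),K_\tau(G^\circ))\le100\kappa\tau.$$

*Proof.* Write $K,K'$ for the two throttled kernels. Let $(x,y)$ solve (7) for $G$, and let $w=\phi(y)$. Let $(x',y')$ solve (7) for $G^\circ$, let $w'=\phi(y')$, and then reset $x'_r=w'_r=0$. With this convention, $y'=F^r(x')=Q_{w'}x'$, where $F^r$ and $Q$ refer to $G$.

*Step 1: node totals.* Put
$$A=\sum_{v\ne r}|y_v-y'_v|,\qquad B=\sum_{v\ne r}|\mathrm{ov}(y_v)-\mathrm{ov}(y'_v)|\le A.$$
Passing from $F(x)$ to $F^r(x)$ to $F^r(x')$, Lemma 2 gives $A\le y_r+\|x-x'\|_1$. By (2) and (7), $\|x-x'\|_1\le x_r+\gamma(A-B/2)$. Combining these with (8),
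$$(1-\gamma)A+\gamma B/2\le11\tau.$$
The left side is at least $B/2$ and at least $A/H$. Using $H=1+\gamma H$, we obtain
$$B\le22\tau,\qquad\|x-x'\|_1\le2\tau+11\gamma H\tau\le11H\tau.\tag{9}$$
Since $\mathrm{ov}(y_r)\le8\tau$ and $y'_r=0$, the congestion changes by at most $30$.

*Step 2: the bound in terms of $L$.* Let $\underline w=w\wedge w'$. Lowering weights cannot decrease $c_u$ or increase the mass of a column. Hence $Q_{\underline w}(v|u)\ge Q_w(v|u)\underline w_v/w_v$, and
$$\|Q_w(\cdot|u)-Q_{\underline w}(\cdot|u)\|_1\le2\sum_vQ_w(v|u)(1-\underline w_v/w_v).$$
After multiplying by $x_u$ and summing over $u$, the right side becomes $2\sum_vy_v(1-\underline w_v/w_v)$. The same holds for the primed quantities, with $v=r$ omitted. Each $v\ne r$ contributes to at most one of these two sums. Writing $\mu=x\wedge x'$, inequality (4) gives
$$\sum_u\mu_u\|Q_w(\cdot|u)-Q_{w'}(\cdot|u)\|_1\le2y_r+2LB.$$

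For $u\ne r$ we have
$$|K(v|u)-K'(v|u)|\le|Q_w(v|u)-Q_{w'}(v|u)|+(Q_w\wedge Q_{w'})(v|u)\,|\rho(y_v)-\rho(y'_v)|.$$
Also $\sum_u\mu_u(Q_w\wedge Q_{w'})(v|u)\le y_v\wedge y'_v$, which vanishes at $v=r$. By (3), the last term therefore contributes at most $3B/2$ to the weighted sum. Column $r$ contributes at most $1$ to $D$, since the load of $r$ under $K'$ is $1$. Altogether,
$$D(K,K')\le1+2y_r+(2L+\tfrac32)B\le96L\tau.$$

*Step 3: the bound in terms of $H$.* To any input $\xi\ge0$, with $\zeta=F(\xi)$ or $\zeta=F^r(\xi)$, associate the accepted edge flows
$$f(u,v)=a_u\rho(\zeta_v),\qquad a_u=\xi_uc_u,\qquad v\in N(u).$$
In the case of $F^r$, the flows into $r$ are set to zero.

Consider two such configurations with $\xi\le\bar\xi$, in which every weight of the barred one is at most its counterpart. Then $a\le\bar a$. Let $v$ be a node whose weight is given by $\phi$ in both, and suppose $\zeta_v\le\bar\zeta_v$. For each edge into $v$,
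$$|\bar f(u,v)-f(u,v)|\le(\bar a_u-a_u)\rho(\bar\zeta_v)+a_u(\rho(\zeta_v)-\rho(\bar\zeta_v)).$$
The first term vanishes unless $v$ has weight one in both configurations, and then $\sum_{u\to v}(\bar a_u-a_u)=\bar\zeta_v-\zeta_v$. The second vanishes unless $v$ has weight one in the unbarred configuration, and then $\sum_{u\to v}a_u=\zeta_v$. Thus (3) gives
$$\sum_{u\to v}|\bar f(u,v)-f(u,v)|\le\tfrac52(\bar\zeta_v-\zeta_v).\tag{10}$$

Now apply (10) along the chain
$$F(x),\qquad F^r(x),\qquad F^r(x\vee x'),\qquad F^r(x').$$
By Lemma 2, each consecutive pair is ordered as required, in one direction or the other. The first link changes the flows by at most $\frac52y_r+\psi(y_r)\le23.5\tau$ in $\ell_1$. The other two together change them by at most $\frac52\|x-x'\|_1$. The flows at the two ends are $x_uK(v|u)$ and $x'_uK'(v|u)$. Therefore, by (9),
$$D(K,K')\le\sum_u\|x_uK_u-x'_uK'_u\|_1+\|x-x'\|_1\le23.5\tau+\tfrac72\cdot11H\tau\le62H\tau.\qquad∎$$

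It remains to compare $K_\tau$ with $P$. Flow turned away from one node might overload others, so we must show that this does not cascade.

**Lemma 4.** *Let $y^*=Px^P$. On every graph:*

*(a) $\tau s_\tau\le\sum_v\mathrm{ov}(y_v^*)$.*

*(b) If $s_\tau\ge m>0$, then $m\tau\le2nH\,d_{(m)}$.*

*(c) $D(K_\tau,P)\le4nH\,d_{(3s_\tau/2)}$.*

*Proof.* Since $x^P=\mathbf 1+\gamma y^*$ and $\gamma\ge1/2$, we have $y^*\le2nHd$.

For (a), let $(x,y)$ solve (7) and put $S=\{v:y_v>\tau\wedge y_v^*\}$. Outside $S$, the weights equal one and the overflow is zero. Apply (5) to the weights $\phi(y)$ and $\mathbf 1$. Since $\psi(y)\le y\wedge\tau$, this gives
$$\sum_{v\in S}(y_v-y_v^*)\le\|(x-x^P)_+\|_1\le\sum_{v\in S}\big((y_v\wedge\tau)-y_v^*\big)_+.$$
For $v\in S$, checking the cases $y_v>\tau$ and $y_v^*<y_v\le\tau$ shows that
$$y_v-y_v^*-\big((y_v\wedge\tau)-y_v^*\big)_+=\mathrm{ov}(y_v)-\mathrm{ov}(y_v^*).$$
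Summing over $S$ proves (a).

For (b), if at least $\lceil m\rceil$ entries of $y^*$ exceed $\tau$, then $m\tau\le y^*_{(m)}$. Otherwise, (a) gives $m\tau\le\sum_v\mathrm{ov}(y_v^*)\le y^*_{(m)}$.

For (c), note that $K_\tau(v|u)\ge\rho(y_v)P(v|u)$, and that each column of $K_\tau$ has at most the mass of the corresponding column of $P$. Hence
$$D(K_\tau,P)\le2\sum_{u,v}x_u^PP(v|u)(1-\rho(y_v))=2\sum_vy_v^*(1-\rho(y_v)).$$
The coefficients $1-\rho(y_v)$ lie in $[0,1]$. By (3), applied to the pair $(0,y_v)$, they sum to at most $3s_\tau/2$. The last sum is therefore at most $y^*_{(3s_\tau/2)}$. ∎

Combining the lemmas gives the stability theorem.

**Theorem 1.** *Let $\tau\ge1$. Over all pairs of neighboring datasets, $s_\tau$ has sensitivity at most $60$. For every admissible network, $q(K_\tau,z)$ has Euclidean sensitivity at most*
$$\Delta_\tau=606\,\kappa\tau/n,$$
*and on every dataset*
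$$\|q(K_\tau,z)-q(P,z)\|\le12H\,d_{(3s_\tau/2)}.\tag{11}$$

*Proof.* Neighbors that differ at $r$ have the same graph $G^\circ$, in which $r$ has load one. Pass from the first graph to $G^\circ$, change the record of $r$, and pass to the second graph. By Lemmas 1 and 3, the congestion changes by at most $60$, and $nq$ changes by at most $600\kappa\tau+6$. Inequality (11) follows from Lemmas 1 and 4(c). ∎

When no node has large PageRank, the construction leaves the graph unchanged.

**Corollary 1.** *If $\tau\ge2nH\|d\|_\infty$, then $K_\tau=P$.*

*Proof.* By Lemma 4(a) there is no overflow, so all weights and acceptance rates equal one. ∎

Thus a single kernel provides a vector-valued Lipschitz extension, from graphs of bounded PageRank to all graphs, for all admissible networks simultaneously.

## 4. Throttled Message Passing

The best cap depends on the graph, so it must be chosen privately. The bias is unsuitable as a score, because a single hub can change it by a constant. We use the congestion, which acts as a stable count of the overloaded nodes. Choosing a threshold by counting clipped contributions follows Amin et al. (2019), and the selection uses the exponential mechanism of McSherry and Talwar (2007).

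**Algorithm 1: Throttled Message Passing.**

*Input:* a dataset, an admissible network, and parameters $\varepsilon,\beta\in(0,1]$.

1. Set $J=\lceil\log_2(nH)\rceil$ and
$$m=\frac{\kappa\sqrt p+240\ln((J+1)/\beta)}{\varepsilon}.$$
2. For $j=0,\dots,J$, compute
$$R_j=\max\big(\{s_{2^j}-2m\}\cup\{2m-s_{2^i}:i<j\}\big).$$
3. Draw $j$ with probability proportional to $\exp(-\varepsilon R_j/240)$, and set $\tau=2^j$.
4. Output the projection onto the unit ball of $q(K_\tau,z)+\mathcal N(0,(2\Delta_\tau/\varepsilon)^2I)$.

**Theorem 2.** *TMP is $\varepsilon$-private on all datasets. On every dataset, with probability at least $1-\beta$ over the choice of $\tau$, its output $\hat q$ satisfies*
$$\mathrm E\big[\|\hat q-q(P,z)\|\;\big|\;\tau\big]\le CH\,d_{(m)},$$
*where $C$ is an absolute constant.*

*Proof.* Each $R_j$ has sensitivity at most $60$, so step 3 is purely $(\varepsilon/2)$-differentially private. Given $\tau$, step 4 is $(\varepsilon/2)$-private. Privacy follows by composition.

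If $m>n$, then $Hd_{(m)}\ge1$ and the error is at most $2$. So assume $m\le n$.

We have $s_{2^J}=0$, since $\|y\|_1\le nH$. The first index with $s_{2^j}\le2m$ therefore exists, and it has $R_j\le0$. It follows that the selected index has $R_j>m$ with probability at most $(J+1)e^{-\varepsilon m/240}\le\beta$.

Suppose that $R_j\le m$. Then $s_\tau\le3m$, so (11) bounds the bias by $60Hd_{(m)}$. Moreover,
$$m\tau\le4nH\,d_{(m)}.\tag{12}$$
For $j\ge1$, this follows from $s_{\tau/2}\ge m$ and Lemma 4(b). For $j=0$, it follows from $d_v\ge1/(nH)$. The expected norm of the noise is at most $2\Delta_\tau\sqrt p/\varepsilon\le1212\,m\tau/n$, and (12) completes the proof. ∎

### 4.1. Implementing TMP

The two contractions of Section 3 give an algorithm for solving (7). To reach $\ell_1$ accuracy $\nu$, run $O(H\log(nH/\nu))$ outer iterations, each evaluating $F$ by $O(nHL\log(nH/\nu))$ iterations of (6). One iteration of (6) is a single pass over the graph.

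The kernel and the congestion are Lipschitz functions of $y$, with constants polynomial in $n$ and $H$. The numerical error bound holds on every input. A sufficiently small inverse-polynomial $\nu$ therefore increases each sensitivity by less than one percent and the bias by at most $1/n$. The proof of Theorem 2 spends only half of the available $\varepsilon^2$, which covers this increase. Thus TMP runs in time polynomial in $n$ and $H$, plus the time for one evaluation of the network.

Since $K_\tau$ does not depend on the layers, it can be reused throughout training. Let $\mathcal L(\theta)$ be a convex training loss on the unit ball of $\mathbb R^p$. Suppose that, for each $\theta$, its gradient is $q_\theta(P,z)$ for an admissible network. Logistic regression on PageRank-propagated features is an example. Its gradient at a node is bounded by one and is $\frac54$-Lipschitz in that node's representation, so it can be folded into the last layer. We apply noisy gradient descent, as in Bassily et al. (2014).

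**Corollary 2.** *There is an $\varepsilon$-private algorithm, using polynomial time and $n^2$ network evaluations, such that with probability at least $1-\beta$ over $\tau$,*
$$\mathrm E\big[\mathcal L(\hat\theta)\,\big|\,\tau\big]-\min_{\|\theta\|\le1}\mathcal L(\theta)=O(H\,d_{(m)}).$$
*The loss here is evaluated on the original graph.*

*Proof.* Choose $\tau$ as in TMP. Starting at zero, take $M=n^2$ projected gradient steps using
$$g_i=q_{\theta_i}(K_\tau,z)+\mathcal N\big(0,M(2\Delta_\tau/\varepsilon)^2I\big),$$
and output the average iterate. Together these steps are $(\varepsilon/2)$-private.

We have $\mathrm E\|g_i\|^2\le W^2$, where $W^2=1+4Mp\Delta_\tau^2/\varepsilon^2$. Use step size $1/(W\sqrt M)$. Telescoping the squared distance to a minimizer $\theta^*$ gives
$$\frac1M\sum_i\mathrm E\langle g_i,\theta_i-\theta^*\rangle\le\frac W{\sqrt M}\le\frac1n+\frac{2\Delta_\tau\sqrt p}\varepsilon.$$
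By convexity, the expected excess loss is at most this quantity plus twice the bias in (11). On the event in the proof of Theorem 2, each term is $O(Hd_{(m)})$. The case $m>n$ is again trivial, since the excess loss is at most $2$. ∎

Convexity is used only for accuracy. The privacy guarantee holds for any loss with admissible gradients.

## 5. Implications for the Price of Node Privacy

We now show that the PageRank mass in Theorem 2 is unavoidable on each individual graph. Put $k=\sqrt p/\varepsilon$. The proof uses the mutual-information method of Bun and Steinke (2016).

**Theorem 3.** *There is an admissible network with the following property. For every graph $G$ and every $\varepsilon$-private algorithm, even one that knows $G$ and protects only the records, some records $z$ give*
$$\mathrm E\|\hat q-q(P,z)\|\ge d_{(k)}/100.$$
*If all nodes have the same out-neighborhood, of size at least $Hk$, the bound improves to $Hd_{(k)}/400$. Both bounds, halved, also hold for the excess loss in a convex training problem of the type in Corollary 2.*

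*Proof.* Let the records lie in the unit ball of $\mathbb R^p$, and use label propagation with depth $T\ge H\ln(2n)$. That is, $\sigma_0(z)=z$, and $\sigma_t(z,a)$ equals $z$ if $z\ne0$ and $\gamma a$ otherwise.

Let $S$ consist of the $\min\{\lfloor k\rfloor,n\}$ nodes of largest PageRank. Draw $\xi$ uniformly from $\{\pm p^{-1/2}\}^p$. Give the record $\xi$ to every node in $S$, and zero to the rest. Let $t_S$ be the time at which the walk with kernel $P$, started uniformly, first visits $S$, with $t_S=\infty$ if it never does. Induction on the depth gives
$$q(P,z)=\chi\xi,\qquad\chi=\mathrm E\big[\gamma^{t_S}\mathbb 1\{t_S\le T\}\big].$$
We have $\mathrm E\gamma^{t_S}\ge1/n$ and $\gamma^T\le1/(2n)$. Also, the discounted number of visits to $S$ is at most $H\gamma^{t_S}$. Hence
$$\chi\ge\tfrac12\mathrm E\gamma^{t_S}\ge\tfrac12\sum_{v\in S}d_v\ge\tfrac14d_{(k)}.\tag{13}$$

Each of these datasets is $|S|$ neighbor steps from the one with all records zero. The mutual information between $\xi$ and the output is therefore at most $|S|^2\varepsilon^2/2\le p/2$.

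Let $\alpha$ be the fraction of coordinates in which the sign of the output differs from that of $\xi$, counting zero as positive. The coordinates of $\xi$ are independent. So Fano's inequality and concavity show that the binary entropy of $\mathrm E\alpha$ is at least $\ln2-1/2$. This forces $\mathrm E\alpha\ge1/25$. Since
$$\|\hat q-\chi\xi\|\ge\chi\sqrt\alpha\ge\chi\alpha,$$
the first claim follows from (13).

For the second claim, let the common neighborhood have size $c\ge Hk$. It contains $S$, and every entry of $d$ is at most $1/c$. With $a=|S|/c\le1/H$,
$$\mathrm E\gamma^{t_S}\ge\frac{\gamma a}{1-\gamma+\gamma a}\ge\frac{Ha}4\ge\frac{Hd_{(k)}}8.$$
Substituting this into the first inequality of (13) gives the claim.

For training, take $\mathcal L(\theta)=-\langle q(P,z),\theta\rangle$. The excess loss of $\hat\theta$ in the unit ball is
$$\chi(1-\langle\xi,\hat\theta\rangle)\ge\tfrac\chi2\|\hat\theta-\xi\|^2\ge\tfrac12\chi\alpha.\qquad∎$$

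Since $\alpha\le1$, we also have $\alpha\ge1/50$ with probability at least $1/50$. The lower bounds therefore hold, up to constants, with constant probability, and can be compared with Theorem 2 at a small fixed $\beta$.

For fixed $\gamma$, the inequality $d_{(m)}\le\lceil m/k\rceil d_{(k)}$ shows that **on every graph, TMP is within a factor $O(1+\log\log n/\sqrt p)$ of the best worst-case error achievable by an algorithm to which that graph is public.** Here the worst case is over records and admissible networks. When $\gamma$ varies, the second bound of Theorem 3 shows that the factor $H$ is also necessary. On those graphs, TMP is optimal up to $O(\log(nH))$.

For comparison with degree-based methods, consider a $\delta$-regular undirected graph. Its PageRank is uniform, so the error of TMP is $O(Hm/n)$ for every $\delta$. The class of graphs with maximum degree $\delta$ also contains a star with $\delta$ leaves. Negating the unit record at its center moves the label-propagation average by at least $\delta/n$. Gaussian noise calibrated to this class therefore has norm of order at least $\delta k/n$, however stable the projection onto the class is. For fixed $\gamma$, TMP removes this factor of $\delta$.

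## 6. Discussion

We used an average-divergence bound from policy optimization to measure the influence of a node by its PageRank, and built a kernel that limits this influence on every input. The resulting algorithm is efficient and needs no assumption on the graph. Its error bound is polynomial in the depth for nonexpansive layers and independent of the depth for uniformly contractive ones. For fixed damping, the upper and lower bounds identify the cost of node privacy on each graph as the PageRank mass of its $\sqrt p/\varepsilon$ most central nodes. They match up to a constant when $p\ge(\log\log n)^2$, and up to $O(\log\log n)$ otherwise.

The results concern network averages and trained parameters. They do not cover publishing individual embeddings, sum aggregation, or attention, and we have not optimized the constants. It remains open whether the factor $\kappa$ in Theorem 1 can be removed, and what the exact dependence on $H$ is for each individual graph.
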